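\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\def\A{{\mathcal A}}\def\B{{\mathcal B}}\def\X{{\mathcal X}}
\def\Y{{\mathcal Y}}\def\Z{{\mathcal Z}}\def\Zero{{\mathcal O}}
\def\x{{\mathbf x}}\def\y{{\mathbf y}}\def\z{{\mathbf z}}
\def\g{{\mathbf g}}\def\bv{{\mathbf v}}\def\w{{\mathbf w}}
\def\s{{\mathbf s}}\def\bu{{\mathbf u}}\def\bb{{\mathbf b}}
\def\one{{\mathbf 1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{Limits of Log-Sum Regularized Kaczmarz Algorithms beyond Strong Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
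\maketitle

\begin{abstract}
The log-sum regularized Kaczmarz algorithm of Henneberger and Qin for sparse tensor recovery converges when its parameters satisfy $\sqrt\lambda<\varepsilon$. We show that this condition is exact for cyclic selection of slices. For all $\sqrt\lambda\ge\varepsilon$ and $T\ge2$, we construct a t-product system on which, for each constant stepsize and a suitable initial tensor, the algorithm fails under \emph{every} order that visits all slices in each $T$ consecutive steps. This covers random reshuffling, while independent sampling with a small stepsize converges on the same system. For $\sqrt\lambda>\varepsilon$, the cyclic algorithm with small stepsizes fails from zero on an open set of invertible $2\times2$ matrices. Nonconvexity also has a cost that no order avoids. For fixed $\sqrt\lambda/\varepsilon>1$ and large $s$ and $N/s$, exact recovery of a random tensor with $s$ Gaussian nonzeros among $N$ entries needs $\Omega(\min\{N,s^3\})$ measurements, for every sensing tensor. Gaussian matrices attain this bound up to a factor $\log N$.
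\end{abstract}

\section{Introduction}

The Kaczmarz algorithm solves a linear system by treating one equation at a time. Its sparse variant adds a thresholding step and converges under both cyclic and random selection of the equations \cite{LSW,SL}. Chen and Qin \cite{CQ} developed this approach for third-order tensors. Henneberger and Qin \cite{HQ} extended it to higher orders and to the log-sum model
\begin{equation}\label{model}
\min_{\X}\ f(\X)=\lambda\sum_j\log\Big(1+\frac{|\X_j|}{\varepsilon}\Big)+\frac12\|\X\|_F^2
\quad\mbox{s.t.}\quad\A*_L\X=\B,
\end{equation}
where $j$ runs over all entries. They obtain convergence for cyclic and for random selection when $\sqrt\lambda<\varepsilon$, which is the range where $f$ is strongly convex. The log-sum penalty is valued for its resemblance to the $\ell_0$ pseudo-norm at small $\varepsilon$ \cite{CWB,MRO}, and its proximity operator is explicit for all parameters \cite{PST}. It is therefore natural to ask how far the condition $\sqrt\lambda<\varepsilon$ can be relaxed.

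The algorithm is a block coordinate subgradient method for the dual of \eqref{model}. Such methods have been analyzed under independent sampling \cite{Nesterov,ZCZL}. The classical counterexamples for cyclic coordinate methods \cite{Powell,STXY,BP} concern exact minimization along coordinates, and do not address small steps or the dual functions that arise here. Jeong and Needell \cite{JN} prove convergence of a reshuffled Kaczmarz method with hard thresholding, but their method restarts from the thresholded vector and is a different iteration. On the recovery side, Lai and Yin \cite{LY} and Bruer et al.\ \cite{BTCB} quantify how a quadratic term weakens the guarantees of a convex penalty. We know of no published counterexample or measurement lower bound for the algorithm of \cite{HQ}.

We prove the following results.
\begin{enumerate}
\item For every $\sqrt\lambda>\varepsilon$, the cyclic algorithm started from zero stalls at a fixed distance from the solution on an open set of invertible $2\times2$ matrices, for all small constant or slowly varying nonsummable stepsizes (Theorem~\ref{thm:two}).
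\item For every $\sqrt\lambda\ge\varepsilon$, a single tensor system defeats all orders with a given bound on the gaps between visits, including adaptive ones, at every constant stepsize. The initial tensor depends on the stepsize; it can be zero if the system may depend on the stepsize instead (Theorem~\ref{thm:main}). Hence the condition $\sqrt\lambda<\varepsilon$ in the cyclic theorem of \cite{HQ} is necessary (Corollary~\ref{cor:iff}). Even equality is excluded, although $f$ is then strictly convex and the dual function is differentiable.
\item If $\varepsilon\le(1-\delta)\sqrt\lambda$ and $\delta s$ and $N/s$ are large, exact recovery of a random $s$-sparse Gaussian tensor needs $\Omega(\min\{N,\delta^2s^3\})$ measurements, whatever the sensing tensor, order and stepsizes (Theorem~\ref{thm:lower}). For matrices this is sharp up to a factor $\log N$, and $O(s\log N)$ measurements suffice in the convex range (Theorem~\ref{thm:upper}).
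\end{enumerate}
Section~\ref{sec:prelim} collects the background. Section~\ref{sec:ex} contains the counterexamples, Section~\ref{sec:ext} treats the number of measurements, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:prelim}

We follow the notation of \cite{HQ}. Thus $[n]=\{1,\dots,n\}$, $\Zero$ is the zero tensor, and $\A(1),\dots,\A(n_1)$ are the horizontal slices of $\A$, assumed nonzero. The map $\X\mapsto\A*_L\X$ is linear, its adjoint is $\Y\mapsto\A^**_L\Y$, and $R(\A)$ denotes the range of the adjoint. Moreover $\|\A*_L\X\|_F^2\le\rho\|\A\|_F^2\|\X\|_F^2$, where $\rho$ depends only on the transform $L$ \cite[Lemmas 2.4 and 3.6]{HQ}.

Our examples use the standard t-product $*$ of third-order tensors. It multiplies tensors as matrices of tubes $\A(i,j,:)\in\R^{n_3}$, with circular convolution $\circledast$ as the product of tubes. Matrices are the case $n_3=1$.

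Let $p(z)$ be a minimizer of $\frac12(x-z)^2+\lambda\log(1+|x|/\varepsilon)$ over $x\in\R$, and let $p$ act entrywise on tensors. Starting from $\Z^{(0)}\in R(\A)$, Algorithm 2 of \cite{HQ} is
\begin{equation}\label{alg}
\X^{(k)}=p(\Z^{(k)}),\qquad
\Z^{(k+1)}=\Z^{(k)}+t\,\A(i(k))^**_L\frac{\B(i(k))-\A(i(k))*_L\X^{(k)}}{\|\A(i(k))\|_F^2}.
\end{equation}
We omit the stopping test and use the exact proximity operator at every argument, with ties broken arbitrarily.

\begin{theorem}[{\cite[Theorem 3.10]{HQ}}]\label{thm:HQ}
If the system is consistent and $0<t<2(1-\lambda/\varepsilon^2)/\rho$, then the iterates \eqref{alg} with cyclic $i(k)$ converge to the solution of \eqref{model}.
\end{theorem}

\begin{lemma}[{\cite[Propositions 1 and 2]{PST}}]\label{lem:prox}
Let $r(z)=\frac12\big(z-\varepsilon+\sqrt{(z+\varepsilon)^2-4\lambda}\big)$. There is a threshold $\tau>0$ such that $p(z)=0$ for $|z|<\tau$ and $p(z)=\sign(z)r(|z|)$ for $|z|>\tau$. At $|z|=\tau$ the minimizers are $0$ and $\sign(z)\xi$, where $\xi=r(\tau)$. If $\sqrt\lambda\le\varepsilon$, then $\tau=\lambda/\varepsilon$ and $\xi=0$. Otherwise $2\sqrt\lambda-\varepsilon\le\tau\le\lambda/\varepsilon$.
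\end{lemma}

The function $r$ is smooth with $r'\ge1$ on $(\tau,\infty)$, and $z-r(z)=\lambda/(\varepsilon+r(z))$. Hence $p$ is nondecreasing and
\begin{equation}\label{shrink}
|z-p(z)|\le\tau\quad\text{for all }z.
\end{equation}
Evaluating $r$ at the two bounds for $\tau$ gives
\begin{equation}\label{jump}
\sqrt\lambda-\varepsilon\le\xi\le\lambda/\varepsilon-\varepsilon\quad\text{if }\sqrt\lambda>\varepsilon.
\end{equation}
If $\sqrt\lambda=\varepsilon$, then $p(\tau+\sigma)\ge\sqrt{\varepsilon\sigma}$ for $\sigma>0$. Together with \eqref{jump}, this shows that
\begin{equation}\label{steep}
\lim_{\sigma\downarrow0}\frac{\sigma}{p(\tau+\sigma)}=0\quad\text{if }\sqrt\lambda\ge\varepsilon.
\end{equation}

The algorithm fails trivially if the solution is far from $p(R(\A))$. The next definition rules this out.

\begin{definition}
A solution $\hat\X$ of $\A*_L\X=\B$ is \textbf{certified} if $\hat\X=p(\hat\Z)$ for some $\hat\Z\in R(\A)$ with no entry equal to $\pm\tau$.
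\end{definition}

A certified solution is the unique global minimizer of \eqref{model}. Indeed, it uniquely minimizes $f(\X)-\ip{\hat\Z}{\X}$, and $\ip{\hat\Z}{\X}$ is constant on the feasible set.

\begin{definition}
An order $i(0),i(1),\dots$ is \textbf{$T$-almost cyclic} if every $T$ consecutive terms contain all indices in $[n_1]$.
\end{definition}

The cyclic order has $T=n_1$. Every outcome of random reshuffling, which uses a new permutation in each sweep, has $T=2n_1-1$.

\section{Proposed Counterexamples}\label{sec:ex}

In this section, we first give a small example for the cyclic order that is stable under perturbations. We then treat all almost cyclic orders at once, and compare with independent sampling.

\subsection{Cyclic selection}

In the following example a spurious entry switches on and off in time with the sweep. The two rows then see different iterates, and their corrections cancel at a wrong point. We allow a stepsize $t_k$ in step $k$.

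\begin{theorem}\label{thm:two}
Let $\sqrt\lambda>\varepsilon$, and put
\[
A_0=\begin{pmatrix}1&2\\1&3\end{pmatrix},\qquad a_0=r(17\tau/7)+\xi/5 .
\]
There is $\theta>0$ with the following property. Suppose that $\|A-A_0\|_F\le\theta$, $|a-a_0|\le\theta$, and
\[
0<t_k\le\theta,\qquad|t_{k+1}/t_k-1|\le\theta,\qquad\textstyle\sum_kt_k=\infty .
\]
Then $\hat\x=(0,a)$ is the only solution of $A\x=A\hat\x$, and it is certified. However, the iterates \eqref{alg} with $\z^{(0)}=0$ and order $1,2,1,2,\dots$ satisfy, for all large $k$,
\[
\big|a-x_2^{(k)}-\xi/5\big|\le\xi/100 .
\]
\end{theorem}

\begin{proof}
We write $o(1)$ for quantities that tend to zero with $\theta$, uniformly in $k$ and in the admissible data. For small $\theta$, the matrix $A$ is invertible and $a>\xi$, so $(0,r^{-1}(a))$ is a certificate. Rescaling a row does not change \eqref{alg}. We may thus assume that row $i$ is $(1,q_i)$, with $q_1=2+o(1)$ and $q_2=3+o(1)$. With $e_k=a-x_2^{(k)}$, a step with row $i$ reads
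\begin{equation}\label{step}
\z^{(k+1)}=\z^{(k)}+t_k\,\frac{q_ie_k-x_1^{(k)}}{1+q_i^2}\,(1,q_i).
\end{equation}

\emph{Approach to the threshold.} Let $K$ be the first $k$ with $z_1^{(k)}\ge\tau$ or $e_k<\xi/10$. For $k<K$ we have $x_1^{(k)}=0$, both coordinates of $\z^{(k)}$ increase, and $e_k\in[\xi/10,a]$ is nonincreasing. The increment of $z_1$ lies between two positive constant multiples of $t_k$. Hence $K<\infty$, $\sum_{k<K}t_k=O(1)$ and $z_1^{(K)}\le\tau+o(1)$.

For $k<K$, the increment of $7z_2-17z_1$ is $(-\frac65+o(1))t_ke_k$ for row 1 and $(\frac65+o(1))t_ke_k$ for row 2. Since
\[
|t_{k+1}e_{k+1}-t_ke_k|\le\theta at_k+\theta(e_k-e_{k+1}),
\]
summing over sweeps gives $7z_2^{(K)}=17z_1^{(K)}+o(1)$. Thus $e_K\ge\xi/5-o(1)$. By the definition of $K$, it follows that $z_1^{(K)}\ge\tau$ and $\z^{(K)}=(\tau,17\tau/7)+o(1)$.

\emph{A trapping region.} Put
\[
w_k=\frac{50(z_1^{(k)}-\tau)}{t_k\xi},\quad
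\zeta_k=z_2^{(k)}-z_1^{(k)}-\frac{10\tau}7,\quad
\phi(\zeta)=r\Big(\frac{17\tau}7+\zeta\Big)-r\Big(\frac{17\tau}7\Big).
\]
Fix $\zeta_*\in(0,\tau/2)$ such that $|\phi|\le\xi/400$ on $[-2\zeta_*,2\zeta_*]$. Suppose that $|w_k|\le7$ and $|\zeta_k|\le2\zeta_*$. Then
\begin{equation}\label{ek}
e_k=\xi/5-\phi(\zeta_k)+o(1).
\end{equation}
Step $k$ is either \emph{off}, with $x_1^{(k)}=0$ and $w_k\le0$, or \emph{on}, with $x_1^{(k)}=\xi+o(1)$ and $w_k\ge0$. By \eqref{step}, for small $\theta$ the difference $w_{k+1}-w_k$ is within $0.1$ of the value in the table
\[
\begin{array}{c|cc}&\text{off}&\text{on}\\\hline
\text{row 1}&4&-6\\ \text{row 2}&3&-2\end{array}
\]
Now let $k$ be even, $|w_k|\le3.5$ and $|\zeta_k|\le\zeta_*$. If step $k$ is off, then $w_{k+1}\in[0.4,4.1]$, the next step is on, and $w_{k+2}\in[-1.7,2.2]$. If step $k$ is on, then $w_{k+1}\in[-6.1,-2.4]$, the next step is off, and $w_{k+2}\in[-3.2,0.7]$. Exactly one of the two steps is on, so \eqref{step} and \eqref{ek} give
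\[
\zeta_{k+2}-\zeta_k=\frac{t_k}5\big(2e_k+3e_{k+1}-\xi+o(1)\big)=-t_k\big(\phi(\zeta_k)+o(1)\big).
\]
This change is $o(1)$, and it points toward zero when $|\zeta_k|\ge\zeta_*/2$, because $\phi'\ge1$. Hence every sweep preserves the region $|w|\le3.5$, $|\zeta|\le\zeta_*$.

\emph{Entry.} We have $\zeta_K=o(1)$, $z_1^{(K-1)}<\tau$ and $e_{K-1}=\xi/5+o(1)$. If $K$ is even, the last step used row 2, so $0\le w_K\le3.1$. If $K$ is odd, then $0\le w_K\le4.1$, and the table gives $|w_{K+1}|\le3.1$. In both cases the iteration enters the region at the start of a sweep, and \eqref{ek} completes the proof.
\end{proof}

\subsection{Almost cyclic selection}

Fix $2\le n_1\le T$. An almost cyclic order is partly predictable, since an awaited index must arrive within $T$ steps. We describe a finite automaton that profits from this, and then make \eqref{alg} simulate it. Betting on a sequence with a finite automaton goes back to Schnorr and Stimm \cite{SS}, and our rule is a version of the gambler's doubling strategy.

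The automaton runs in rounds. A state $q$ consists of accounts $\bu\in\mathbb Z^{n_1}$, parity bits $\bb\in\{0,1\}^{n_1}$, a clock modulo $3$, an awaited index $a\in[n_1]$, a sign $\chi$ and a counter $j\ge1$. At the start of a round we set $j=1$, let $a$ be the first index maximizing $|u_a|$, and take $\chi=-1$ if $u_a>0$ and $\chi=1$ otherwise. The \emph{offer} $\mathbf h(q)\in\mathbb Z^{n_1}$ has two nonzero entries,
\[
h_a(q)=\chi3^j,\qquad h_{a+1}(q)=-\chi3^j-1,
\]
where $a+1$ is taken modulo $n_1$. On reading an index $i$, the automaton adds $h_i(q)$ to $u_i$, flips $b_i$ and advances the clock. It then starts a new round if $i=a$, and increases $j$ by one otherwise. The initial state $q_0$ starts a round with zero accounts, bits and clock.

Every offer sums to $-1$, so the accounts lose on average under independent uniform sampling. Almost cyclic orders behave differently.

\begin{lemma}\label{lem:finite}
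The set $Q$ of states reached along $T$-almost cyclic orders is finite.
\end{lemma}

\begin{proof}
A round has length $J\le T$. It changes $u_a$ by $\chi3^J$, changes $u_{a+1}$ by at most $\sum_{1\le j<J}(3^j+1)\le3^J$, and leaves the other accounts fixed. If $\|\bu\|_1\ge n_13^T$ at its start, then $|u_a|\ge3^T$, so $|u_a|$ drops by $3^J$ and the round does not increase $\|\bu\|_1$. Thus $\|\bu\|_1\le(n_1+2)3^T$ at the start of each round, and $\|\bu\|_1\le(n_1+4)3^T$ at all times.
\end{proof}

Next we encode the transitions as block coordinate steps. For sets $I_1,\dots,I_{n_1}$ that cover $[d]$ and may overlap, let $P_i$ be the projection of $\R^d$ onto the coordinates in $I_i$.

\begin{lemma}\label{lem:core}
There are such sets, a finite set $E$ with an element $e_0$, vectors $\g_e,\bv_e\in\R^d$ for $e\in E$, and a number $W\ge2$ with the following properties.
\begin{itemize}
\item[(i)] $\ip{\g_e}{\bv_e}=W$, and $\ip{\g_{e'}}{\bv_e}\le W-1$ for $e'\ne e$.
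\item[(ii)] For every $T$-almost cyclic order there are $e_1,e_2,\dots\in E$ such that $\bv_{e_{k+1}}=\bv_{e_k}-P_{i(k)}\g_{e_k}$ for all $k\ge0$.
\item[(iii)] $P_i\bv_{e_0}=\bv_{e_0}$ for all $i$.
\item[(iv)] For every $\gamma\in\R$ there is $\w\in\R^d$ with $\ip{\bv_{e_0}}{\w}=\gamma$ and $\ip{\g_e}{\w}=1$ for all $e$.
\end{itemize}
\end{lemma}

\begin{proof}
Add a symbol $q_{-1}=\star$. Let $E$ consist of all pairs $(q_{k-1},q_k)$, $k\ge0$, of consecutive states along $T$-almost cyclic orders, and let $e_0=(\star,q_0)$. Because of the clock, $E$ contains no pair $(q,q)$ and no pair together with its reverse. For a constant $K$ to be chosen and $q\in Q$, define
\[
\pi(q)=(\bu,K\bb),\qquad\Delta(q)=\big(\mathbf h(q),K(\one-2\bb)\big).
\]
Form the symmetric matrix indexed by $Q\cup\{\star\}$ that has $W$ on the diagonal, $-\ip{\Delta(q')}{\pi(q')}$ in positions $(q,q')$ and $(q',q)$ for each $(q,q')\in E$, and zeros elsewhere. For large $W$ it is positive definite, so it is the Gram matrix of a basis $\{\s_q\}$ of $\R^{|Q|+1}$. For $e=(q,q')$ put
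\[
\bv_e=(\s_q,\pi(q')),\qquad\g_e=(\s_q-\s_{q'},-\Delta(q')).
\]
Let $I_i$ contain the first $|Q|+1$ coordinates and the two coordinates that hold $u_i$ and $Kb_i$.

If reading $i$ takes $q'$ to $q''$, then $\bv_e-P_i\g_e=(\s_{q'},\pi(q''))$, which proves (ii). Property (iii) follows from $\pi(q_0)=0$. For (iv), take $\w=(\w_0,\one,0)$ with $\ip{\s_q}{\w_0}=\gamma$ for all $q$, and recall that offers sum to $-1$.

The Gram matrix was chosen so that $\ip{\g_e}{\bv_e}=W$. Let $e=(q,q')$ and $e'=(\bar q,\bar q')\ne e$. If $\bar q=q$, then $q'$ and $\bar q'$ arise by reading different indices, so their bits differ in exactly two positions. Therefore
\[
\ip{\g_{e'}}{\bv_e}=W-\ip{\Delta(\bar q')}{\pi(q')-\pi(\bar q')}\le W-2K^2+C_0,
\]
where $C_0$ bounds the contribution of the accounts and is independent of $K$ and $W$. Fix $K$ with $2K^2\ge C_0+1$. If $\bar q\ne q$, then
\[
\ip{\g_{e'}}{\bv_e}=\ip{\s_{\bar q}}{\s_q}-\ip{\s_{\bar q'}}{\s_q}-\ip{\Delta(\bar q')}{\pi(q')}
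\]
is bounded above independently of $W$. A large $W$ now gives (i).
\end{proof}

The third lemma realizes arbitrary blocks of rows as slices of a tensor. For $\x\in\R^n$, let $\iota(\x)\in\R^{(n+1)\times1\times n_3}$ have $x_j$ in position $(j,1,1)$ for $j\in[n]$, and zeros elsewhere.

\begin{lemma}\label{lem:embed}
Let $C\in\R^{d\times n}$ be nonzero, let $I_1,\dots,I_{n_1}$ cover $[d]$, and let $R_0>0$. There is $n_3$ such that for every $F\ge4\|C\|_F^2$ there are a tensor $\A\in\R^{n_1\times(n+1)\times n_3}$, with $\|\A(i)\|_F^2=F$ for all $i$, and a linear map $\Phi:\R^d\to R(\A)$ with the following properties.
\begin{itemize}
\item[(i)] If $\|\y\|_2\le R_0$, then $\Phi(\y)$ has $(C^T\y)_j$ in position $(j,1,1)$ for $j\in[n]$, and its other entries have modulus at most $\tau/2$.
\item[(ii)] $\A(i)^**\A(i)*\iota(\x)=\Phi(P_iC\x)$ for all $i$ and $\x$.
\item[(iii)] If $\B=\Zero$ and $t\ge4$, then some $\Z^{(0)}\in R(\A)$ gives $\inf_k\|\X^{(k)}\|_F>0$ for every order.
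\end{itemize}
\end{lemma}

\begin{proof}
Take a large prime $n_3\equiv1\pmod{2(d+1)}$. Let $\Omega_1,\dots,\Omega_{d+1}$ be the cosets of the $(d+1)$-th powers in the multiplicative group modulo $n_3$. Each has size $\omega=(n_3-1)/(d+1)$ and is closed under negation. Let $\varphi_\ell$ be the tube whose discrete Fourier transform is $\sqrt{n_3/\omega}$ on $\Omega_\ell$ and zero elsewhere. These tubes are real, even and orthonormal, and $\varphi_\ell\circledast\varphi_{\ell'}=0$ for $\ell\ne\ell'$.

The tube $\psi_\ell=\varphi_\ell\circledast\varphi_\ell$ has first entry $1$. Each other entry is the average of a nontrivial additive character over $\Omega_\ell$. Expand the indicator of $\Omega_\ell$ in $d+1$ multiplicative characters, with coefficients of modulus $1/(d+1)$. Since Gauss sums have modulus at most $\sqrt{n_3}$ \cite[Chapter 8]{IR}, these entries have modulus at most $\sqrt{n_3}/\omega$.

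Let $\theta_i=(F-\|P_iC\|_F^2)^{1/2}$. For $j\in[n]$ set
\[
\A(i,j,:)=\sum_{\ell\in I_i}C_{\ell j}\varphi_\ell,\qquad
\A(i,n+1,:)=\theta_i\varphi_{d+1},\qquad
\Phi(\y)(j,1,:)=\sum_{\ell=1}^dC_{\ell j}y_\ell\psi_\ell,
\]
and let the last tube of $\Phi(\y)$ be zero. Then $\|\A(i)\|_F^2=F$, and (i) holds once $n_3$ is so large that $\|C\|_FR_0\sqrt{n_3}/\omega\le\tau/2$. If $\y$ is supported in $I_i$, then $\Phi(\y)=\A(i)^**\sum_\ell y_\ell\varphi_\ell$. Hence $\Phi$ maps into $R(\A)$. Property (ii) follows as well, because $\A(i)*\iota(\x)=\sum_{\ell\in I_i}(C\x)_\ell\varphi_\ell$.

For (iii), let $\Pi$ be the orthogonal projection onto the frequencies in $\Omega_{d+1}$. The last tube $\z$ of $\Z^{(k)}$ is updated to
\[
\z^+=\z-\gamma_i\Pi p(\z),\qquad\gamma_i=\frac{t\theta_i^2n_3}{F\omega}\ge3 .
\]
If $\z=\Pi\z$ and $\|\z\|_2\ge3\tau\sqrt{n_3}$, then \eqref{shrink} gives $\|p(\z)\|_2\ge2\tau\sqrt{n_3}$ and
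$\|\z^+\|_2\ge(\gamma_i-1)\|\z\|_2-\gamma_i\tau\sqrt{n_3}\ge\|\z\|_2$.
It suffices to start from a large multiple of $\A(1)^**\varphi_{d+1}$.
\end{proof}

Let $\B=\A*\iota(\hat\x)$, $\Z^{(0)}=\Phi(\y^{(0)})$ and $\eta=t/F$. By (i) and (ii), the iterates \eqref{alg} are $\Z^{(k)}=\Phi(\y^{(k)})$ and $\X^{(k)}=\iota(\x^{(k)})$, where
\begin{equation}\label{block}
\x^{(k)}=p(C^T\y^{(k)}),\qquad\y^{(k+1)}=\y^{(k)}-\eta P_{i(k)}C(\x^{(k)}-\hat\x),
\end{equation}
provided that all $\|\y^{(k)}\|_2\le R_0$. We can now prove the main theorem of this section.

\begin{theorem}\label{thm:main}
Let $\sqrt\lambda\ge\varepsilon$ and $2\le n_1\le T$.
\begin{itemize}
\item[(a)] There is a third-order tensor $\A$ with $n_1$ horizontal slices such that, for the system $\A*\X=\Zero$ with certified solution $\Zero$, the following holds. For every $t>0$ there is $\Z^{(0)}\in R(\A)$ such that $\inf_k\|\X^{(k)}\|_F>0$ for every $T$-almost cyclic order.
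\item[(b)] For every $t>0$ there is a third-order system with $n_1$ horizontal slices, of size independent of $t$, which has a certified solution $\hat\X$ with exactly one nonzero entry and the following property. If $\Z^{(0)}=\Zero$, then this entry of $\X^{(k)}$ is zero for all $k$ and every $T$-almost cyclic order. In particular, $\|\X^{(k)}-\hat\X\|_F\ge\|\hat\X\|_F$.
\end{itemize}
\end{theorem}

\begin{proof}
We use the objects of Lemma~\ref{lem:core}. Let $H=\max_{e,e'}|\ip{\g_{e'}}{\bv_e}|\ge W$ and $\sigma_0=\tau/(2H)$.

(a) Let $C$ have the columns $\g_e$, and take $\w$ from Lemma~\ref{lem:core}(iv) with $\gamma=0$. Put $\eta_0=\sigma_0/p(\tau+\sigma_0/2)$. By \eqref{steep} and continuity, each $\eta\in(0,\eta_0]$ satisfies $\eta\,p(\tau+\sigma/2)=\sigma$ for some $\sigma\in(0,\sigma_0]$. Define
\[
\y_e=(\tau+\sigma/2-\sigma W)\w+\sigma\bv_e .
\]
Entry $e$ of $C^T\y_e$ equals $\tau+\sigma/2$, and all other entries lie in $[0,\tau-\sigma/2]$. Hence $p(C^T\y_e)$ has the single nonzero entry $\sigma/\eta$, and \eqref{block} with $\hat\x=0$ takes $\y_e$ to $\y_e-\sigma P_i\g_e$. By Lemma~\ref{lem:core}(ii), the choice $\y^{(0)}=\y_{e_0}$ gives $\y^{(k)}=\y_{e_k}$ and $\|\x^{(k)}\|_2=\sigma/\eta$ for all $k$.

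Apply Lemma~\ref{lem:embed} with $F=\max\{4\|C\|_F^2,4/\eta_0\}$ and with $R_0$ bounding all $\|\y_e\|_2$ for $\sigma\le\sigma_0$. The argument above covers $t\le4$, and Lemma~\ref{lem:embed}(iii) covers $t\ge4$.

(b) Choose an integer $n''>W$ so large that $\g_*=-(\bv_{e_0}+\sum_e\g_e)/n''$ satisfies $|\ip{\g_*}{\bv_e}|\le1$ for all $e$. Let $G$ have as its $n'=|E|+n''$ columns the vectors $\g_e$ and $n''$ copies of $\g_*$. Take $\w$ from Lemma~\ref{lem:core}(iv) with $\gamma=-n'$. Then $G\one=-\bv_{e_0}$ and $G^T\w=\one$. Put
\[
\kappa=\frac W{n'-1}<1,\qquad
C=\begin{pmatrix}\sqrt\kappa/2&\sqrt\kappa\,\one^T\\0&G\end{pmatrix},
\]
and include the new first row in every $I_i$. Writing $\y=(c/\sqrt\kappa,\y')$, we have $C^T\y=(c/2,\;c\one+G^T\y')$. For an integer $k_0\ge2$ set
\[
\zeta=\frac{\tau k_0}{k_0-1/2},\quad\sigma=\frac{\zeta}{\kappa k_0},\quad
\beta=p(\zeta),\quad\eta=\frac\sigma\beta,\quad\hat\x=(2\beta,0).
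\]
Then $\zeta=\tau+\kappa\sigma/2\le4\tau/3$. We consider only $k_0$ with $\sigma\le\sigma_0$. While $\x^{(k)}$ has the form $(0,\x')$, the recursion \eqref{block} is
\[
c\leftarrow c+\eta\kappa(\beta-\one^T\x'),\qquad\y'\leftarrow\y'-\eta P_iG\x'.
\]

Start from $\y=0$. For $k<k_0$ we have $c=k\kappa\sigma<\tau$, $\y'=0$ and $\x^{(k)}=0$. At $k=k_0$ we have $c=\zeta$ and $\x^{(k)}=(0,\beta\one)$. By Lemma~\ref{lem:core}(iii), this step leads to $c=\zeta-\sigma W$ and $\y'=\sigma\bv_{e_0}$, whichever slice is used.

Now suppose that $c=\zeta-\sigma W$ and $\y'=\sigma\bv_e$. Entry $e$ of $c\one+G^T\y'$ equals $\zeta$, its other entries lie in $[0,\zeta-\sigma]\subset[0,\tau)$, and $0\le c/2<\tau$. So the only nonzero entry of $\x^{(k)}$ is $x'_e=\beta$. The step leaves $c$ fixed and takes $\y'$ to $\sigma(\bv_e-P_i\g_e)$. The order $i(k_0+1),i(k_0+2),\dots$ is again $T$-almost cyclic, so Lemma~\ref{lem:core}(ii) shows that this situation persists. Thus the first entry of $\x^{(k)}$ is always zero.

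Finally, let $\hat c=2r^{-1}(2\beta)$ and $\hat\y=(\hat c/\sqrt\kappa,-\hat c\w)$. Then $C^T\hat\y=(r^{-1}(2\beta),0)$. The vectors $\hat\y$ and $\y^{(k)}$ are bounded independently of $k_0$ and of the order, so Lemma~\ref{lem:embed} applies with one $R_0$ and one $n_3$. The tensor $\Phi(\hat\y)$ certifies $\hat\X=\iota(\hat\x)$. By \eqref{steep}, $\eta\to0$ as $k_0\to\infty$. Given $t$, choose $k_0$ so large that $F=t/\eta\ge4\|C\|_F^2$.
\end{proof}

\subsection{Convergence analysis}

Theorems~\ref{thm:HQ} and \ref{thm:main}(a) together determine the range of validity of the cyclic guarantee.

\begin{corollary}\label{cor:iff}
For $\lambda,\varepsilon>0$ the following are equivalent.
\begin{itemize}
\item[(i)] $\sqrt\lambda<\varepsilon$.
\item[(ii)] For every system with a certified solution, there is a constant stepsize $t>0$ for which the cyclic iteration \eqref{alg} converges to that solution from every $\Z^{(0)}\in R(\A)$.
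\end{itemize}
\end{corollary}

It remains to check that the failures are caused by the order. For every compact set $S\subset\R\setminus\{\pm\tau\}$ there is $\Lambda$ such that
\begin{equation}\label{lip}
|p(z)-p(\hat z)|\le\Lambda|z-\hat z|\quad\text{for all }z\in\R,\ \hat z\in S.
\end{equation}
This follows from the smoothness of $p$ near $S$ when $|z-\hat z|$ is small, and from \eqref{shrink} otherwise. We insert \eqref{lip} into the standard estimate for random coordinate subgradient steps \cite{Nesterov,ZCZL}.

\begin{proposition}\label{prop:iid}
Let $\hat\Z$ certify $\hat\X$, and let \eqref{lip} hold for the entries of $\hat\Z$. Suppose that the $i(k)$ are independent, with $\mathbb P(i(k)=i)=\mu_i>0$, and that $0<t\le1/(\rho n_1\Lambda)$. Then $\X^{(k)}\to\hat\X$ almost surely, for every $\Z^{(0)}\in R(\A)$.
\end{proposition}

\begin{proof}
Let $\mathcal E_k=\X^{(k)}-\hat\X$. We can write $\Z^{(k)}-\hat\Z=\A^**_L\Y_k$, where a step with slice $i$ subtracts $t\A(i)*_L\mathcal E_k/\|\A(i)\|_F^2$ from $\Y_k(i)$. Put $V_k=\sum_i\mu_i^{-1}\|\A(i)\|_F^2\|\Y_k(i)\|_F^2$. Since $p$ is monotone, \eqref{lip} gives $\ip{\Z^{(k)}-\hat\Z}{\mathcal E_k}\ge\|\mathcal E_k\|_F^2/\Lambda$. Conditionally on the past,
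\[
\mathbb EV_{k+1}\le V_k-2t\ip{\Z^{(k)}-\hat\Z}{\mathcal E_k}+t^2\rho n_1\|\mathcal E_k\|_F^2\le V_k-\frac t\Lambda\|\mathcal E_k\|_F^2 .
\]
Thus $\sum_k\|\mathcal E_k\|_F^2$ has finite expectation.
\end{proof}

\begin{remark}
Independent sampling therefore solves the systems of Theorems~\ref{thm:two} and \ref{thm:main}(a) for all small $t$. If $\sqrt\lambda>\varepsilon$, the same holds for the family in Theorem~\ref{thm:main}(b). There the entries of the certificates lie in $[-\tau/2,\tau/2]\cup r^{-1}([2\xi,2r(4\tau/3)])$, so $\Lambda$ and $\rho=n_3$ do not depend on $t$.
\end{remark}

\section{Extensions}\label{sec:ext}

In view of Proposition~\ref{prop:iid}, one might hope to use a nonconvex objective together with a better order. In this section, we bound what any order can achieve. Let $\hat\X$ have $N$ entries, a uniformly random support of size $s$, and independent standard Gaussian values on the support. The sensing tensor is chosen independently of $\hat\X$. The \emph{number of measurements} is the number of entries of $\B=\A*_L\hat\X$.

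\subsection{A lower bound for arbitrary orders}

Every iterate of \eqref{alg} lies in $p(R(\A))$. This remains true for arbitrary stepsizes, for the block variants of \cite[Section 4]{HQ}, and for parameters that change during the run. The following theorem applies to all such iterates.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $0<\delta<1$ and $s\le D\le c\min\{N,\delta^2s^3\}$, and let $\A$ be any tensor that gives at most $D$ measurements. Then, with probability at least $0.9$,
\[
\|p(\Z)-\hat\X\|_F\ge c\,\Big(\frac{\delta^2s}{D}\Big)^{3/4}\|\hat\X\|_F
\]
holds simultaneously for all $\Z\in R(\A)$ and all $\lambda,\varepsilon>0$ with $\varepsilon\le(1-\delta)\sqrt\lambda$.
\end{theorem}

\begin{proof}
Regard tensors as vectors in $\R^N$. Let $P$ be the orthogonal projection onto $R(\A)$, whose rank is at most $D$, and put $a=\delta\sqrt{s/D}/400$. Consider the three events
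\[
\|P\hat\x\|_2\le5\sqrt{D/N}\,\|\hat\x\|_2,\qquad
\frac s4\le\|\hat\x\|_2^2\le4s,\qquad
\#\{j:a\le|\hat x_j|\le2a\}\ge\frac{sa}4 .
\]
By symmetry, $\mathbb E[\hat\x\hat\x^T/\|\hat\x\|_2^2]=I/N$, so the first fails with probability at most $1/25$. The count in the third is binomial with mean at least $sa/2$. By Chebyshev's inequality, the second and third fail with probabilities at most $4/s$ and $8/(sa)$. The hypotheses give $s\ge c^{-1/2}$ and $sa\ge c^{-1/2}/400$. For small $c$, all three events therefore hold with probability at least $0.9$, and we assume that they do.

Fix admissible $\lambda,\varepsilon$ and $\z\in R(\A)$, and let $\x=p(\z)$. We may assume that $\|\x-\hat\x\|_2\le\|\hat\x\|_2/2$, since otherwise the claim is clear. By \eqref{shrink},
\[
\tfrac12\|\hat\x\|_2^2-\tau\sqrt s\,\|\hat\x\|_2
\le\ip{\hat\x}{\z}=\ip{P\hat\x}{\z}
\le5\sqrt{D/N}\,\|\hat\x\|_2\big(\tfrac32\|\hat\x\|_2+\tau\sqrt N\big).
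\]
For $c\le1/900$ this gives $\|\hat\x\|_2/4\le6\tau\sqrt D$, and hence $\tau\ge\sqrt{s/D}/48$.

A large threshold forces a large jump. Indeed, \eqref{jump} gives $\varepsilon+\xi\ge\sqrt\lambda$ and $\xi\ge\delta\sqrt\lambda$, so
\[
\tau=\xi+\frac{\lambda}{\varepsilon+\xi}\le\xi+\sqrt\lambda\le\frac{2\xi}\delta .
\]
Thus $\xi\ge4a$, and every entry of $\x$ is zero or has modulus at least $4a$. Each index counted in the third event has $|x_j-\hat x_j|\ge a$. Consequently
$\|\x-\hat\x\|_2^2\ge sa^3/4\ge a^3\|\hat\x\|_2^2/16$, which is the claim.
\end{proof}

\subsection{A matching upper bound}

The dependence $\delta^2s^3$ is correct already for matrices. The proof uses the least-squares certificate of Fuchs \cite{Fuchs}.

\begin{theorem}\label{thm:upper}
There is an absolute constant $C_1$ with the following property. Let $\delta<1$, $\delta_+=\max\{\delta,0\}$ and $N\ge2$. Let $A\in\R^{D\times N}$ have independent standard Gaussian entries, where
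\[
D\ge C_1s(1+\delta_+s)^2\log N .
\]
There are $\lambda,\varepsilon$ with $\varepsilon=(1-\delta)\sqrt\lambda$, depending only on $s$ and $\delta$, such that $\hat\x$ is certified with probability at least $0.9$. In that case \eqref{alg} with independent uniform sampling and a sufficiently small stepsize converges to $\hat\x$ almost surely.
\end{theorem}

\begin{proof}
We first check that $\xi\le3\delta_+\tau$. For $\delta\le0$ we have $\xi=0$, and for $\delta>1/2$ we use $\xi\le\tau$. For $0<\delta\le1/2$, the bound \eqref{jump} gives $\xi\le\sqrt\lambda\,\delta(2-\delta)/(1-\delta)\le3\delta\sqrt\lambda$, and $\sqrt\lambda\le\tau$.

Multiplying $\sqrt\lambda$ and $\varepsilon$ by a common factor multiplies $\tau$ by that factor. Choose the scale so that $\tau=1/(1+30\delta_+s)$. Then $\xi\le1/(10s)$, and with probability at least $0.92$ all entries on the support $S$ have modulus greater than $\xi$. On this event put
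\[
g_j=\sign(\hat x_j)\,r^{-1}(|\hat x_j|)\quad(j\in S),\qquad\y=A_S(A_S^TA_S)^{-1}\g,
\]
and off it put $\y=0$. By \eqref{shrink}, $\|\g\|_2\le\|\hat\x\|_2+\sqrt s$. The inverse Wishart formula $\mathbb E(A_S^TA_S)^{-1}=I/(D-s-1)$ then gives $\mathbb E\|\y\|_2\le2\sqrt{s/(D-s-1)}$. Given $\hat\x$, the columns outside $S$ are independent of $\y$. Markov's inequality yields
\[
\mathbb P\Big(\max_{j\notin S}|(A^T\y)_j|\ge\tau\Big)\le\frac{\sqrt{2\log(2N)}\;\mathbb E\|\y\|_2}{\tau}\le0.02
\]
for large $C_1$. So $A^T\y$ is a certificate with probability at least $0.9$, and Proposition~\ref{prop:iid} applies.
\end{proof}

\section{Conclusion}\label{sec:con}

The condition $\sqrt\lambda<\varepsilon$ of Henneberger and Qin is exact for their cyclic convergence theorem, and no other order with bounded gaps removes it. Independent sampling still converges to certified solutions, but these become scarce as the objective becomes nonconvex. For random Gaussian $s$-sparse signals, $O(s\log N)$ Gaussian measurements suffice while $\sqrt\lambda/\varepsilon\le1+O(1/s)$. Any fixed ratio above one raises the requirement to order $\min\{N,s^3\}$ at least, once $s$ and $N/s$ are large.

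The tensors in Theorem~\ref{thm:main} grow quickly with $T$, and we do not claim that they are stable under perturbations. A small stable example for random reshuffling, like Theorem~\ref{thm:two} for the cyclic order, remains to be found. Our results concern the sparse algorithm only, and Theorem~\ref{thm:lower} does not cover averaging or refitting of its iterates.

\end{document}
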